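\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathcal{W}}
\newcommand{\Hilb}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Fb}{\mathcal{F}^b}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Analysis of Kernel Mirror Descent\\ for the Wasserstein Barycenter Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel Mirror Descent, due to Tiapkin, Gasnikov and Dvurechensky, approximates a population Wasserstein barycenter from a stream of discrete measures. We give a short, self-contained proof of its high-probability bound on the duality gap. The proof consists of a truncation of the dual variable, two telescoping sums and Azuma's inequality. It applies both to the projected method, for which the number of iterations was originally estimated, and to the unprojected recursion, for which the running time was estimated. It needs no positivity assumption and replaces $\log^2(1/\sigma)$ by $\log(1/\sigma)$ in the number of iterations, where $\sigma$ is the confidence level. With a larger step-size it also saves a factor equal to the size of the support. The bound for finitely supported distributions follows from the same argument.
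\end{abstract}

The population Wasserstein barycenter \cite{agueh} of a random probability vector $\xi\in\Delta^n$ minimizes the expected transportation cost $\E\,\W(r,\xi)$ over $r\in\Delta^n$. Most algorithms for this problem are offline and minimize an average over stored measures, see e.g. \cite{cuturi,benamou,kroshnin,dt}. Online algorithms receive the measures one at a time. The stochastic gradient methods of \cite{dvinskikh} are of this kind, but they solve a transport problem for each new measure. Tiapkin, Gasnikov and Dvurechensky \cite{tgd} avoid this by passing to a saddle-point problem, whose dual variable is placed in a reproducing kernel Hilbert space (RKHS) as in \cite{genevay}. Their main result \cite[Theorem 3]{tgd} states that the resulting Kernel Mirror Descent (KMD) reaches duality gap $\varepsilon$ with probability $1-\sigma$ after
\begin{equation}\label{eq:old}
 N=O\left(\frac{n\kappa^2R^2+D^2\log n}{\varepsilon^2}\,\log^2\frac1\sigma\right)
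\end{equation}
iterations, with total complexity $O(nN^2)$. Here $D$ is the largest entry of the cost matrix, $\kappa^2$ bounds the kernel, and $R$ is the radius of the dual domain.

The proof in \cite{tgd} has three stages. First, the dual variables are confined to a box. This uses entropic regularization, a bound from the analysis of Sinkhorn's algorithm \cite{dgk} and an epi-convergence argument, and it requires positive measures. Second, the subgradients are computed and bounded on the box. Third, the large-deviation theorem for stochastic mirror descent \cite[Proposition 3.2]{njls} is applied. That theorem rests in turn on general prox-mappings and on an auxiliary sequence of mirror steps driven by the noise. We know of no other proof of \eqref{eq:old}. The later analysis of kernel mirror prox \cite{dz} assumes Lipschitz derivatives, which the present objective lacks, and the results for unbounded domains in \cite{jacobsen,neu} concern different algorithms.

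The box also complicates the algorithm. In \cite{tgd} the iterations are counted for the method that projects onto the box in the RKHS norm, whereas the arithmetic operations are counted for the recursion without projections \cite[Proposition 2]{tgd}. This leads to the question studied below. \textit{Can the bound \eqref{eq:old} be proved directly from the update formulas, without keeping the dual iterates in a box?}

We show that it can. Exponential weights ignore a constant added to the gradient, and up to such a constant the gradient is bounded for every dual vector. The only unbounded quantity left is the payoff of the dual player, and truncating the dual vector makes this payoff bounded without decreasing it. One argument therefore covers both forms of the method. The pseudocode in \cite{tgd} has a third form, not analyzed there, in which function values are clipped. Our proof covers clipping when it is preceded by a shift. Section~\ref{sec:clip}, which is not used elsewhere, shows that without the shift the statement is false.

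The tools are classical. Bounding potentials through the $c$-transform is standard in optimal transport \cite[Chapter 1]{villani}. The two telescoping sums are the regret bounds for exponential weights \cite{freund} and online gradient descent \cite{zinkevich}. Passing from regret to expected values by a martingale inequality follows \cite{ccg}. Clarkson, Hazan and Woodruff \cite{chw} combined the last three tools for kernel classifiers. Our contribution is to apply the truncation to the iterates, inside the analysis, so that these tools suffice. The only optimization result that we quote is linear programming duality.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, where $n\ge2$. The probability simplex in $\R^n$ is $\Delta^n$, its vertices are $e_1,\dots,e_n$, and $\one=\sum_ie_i$. The smallest entry of a vector $\mu$ is $\min\mu$, and exponentials of vectors are taken entry by entry. The law of $\xi$ is $P_\xi$. The metric projection onto a closed convex subset $Q$ of a Hilbert space is $\Pi_Q$. The symbol $\E_k$ denotes expectation conditional on everything that precedes step $k$.

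\section{Preliminaries}

\subsection{Background on optimal transport}

Fix a non-negative $n\times n$ cost matrix $C$ with largest entry $D=\|C\|_\infty>0$. For $r,c\in\Delta^n$, the cost $\W(r,c)$ is the minimum of $\sum_{i,j}C_{ij}X_{ij}$ over non-negative matrices $X$ with row sums $r$ and column sums $c$. For $\mu\in\R^n$ put
\[
 g_i(\mu)=\min_{j\in[n]}\,(C_{ij}+\mu_j),\qquad
 \Phi(r,\mu,c)=\ip{g(\mu)}{r}-\ip{\mu}{c},
\]
and let $J_i(\mu)$ be the first index $j$ that attains the minimum. Any other measurable rule for ties would do. Linear programming duality gives, with the maximum attained \cite{peyre},
\begin{equation}\label{eq:dual}
 \W(r,c)=\max_{\mu\in\R^n}\Phi(r,\mu,c).
\end{equation}

\subsection{Background on martingales}

We use Azuma's inequality in its Hilbert space form \cite[Theorem 3.5]{pinelis}. For completeness we include a proof. The use of the hyperbolic cosine comes from \cite{pinelis}.

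\begin{lemma}\label{lem:azuma}
Let $d_1,\dots,d_N$ be adapted random vectors in a Hilbert space with $\E_kd_k=0$ and $\|d_k\|\le B$, where $B>0$. Then $\|d_1+\dots+d_N\|<B\sqrt{2N\log(2/\sigma)}$ with probability at least $1-\sigma$.
\end{lemma}

\begin{proof}
Let $S_k=d_1+\dots+d_k$ and $s=\|S_{k-1}\|$. Then $\|S_k\|^2\le s^2+B^2+2\ip{S_{k-1}}{d_k}$. The right side lies in $[(s-B)^2,(s+B)^2]$, and its conditional mean is the midpoint of this interval. The function $u\mapsto\cosh(\lambda\sqrt u)$ is increasing and convex, as its power series shows. Bounding it by its chord gives
\[
 \E_k\cosh(\lambda\|S_k\|)\le\tfrac12\cosh(\lambda(s-B))+\tfrac12\cosh(\lambda(s+B))=\cosh(\lambda s)\cosh(\lambda B).
\]
Hence $\E\cosh(\lambda\|S_N\|)\le e^{N\lambda^2B^2/2}$. Markov's inequality with $\lambda=t/(NB^2)$ yields $\Pr[\|S_N\|\ge t]\le2e^{-t^2/(2NB^2)}$.
\end{proof}

\section{Saddle-point representation}

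For a bounded measurable potential function $f\colon\Delta^n\to\R^n$, define
\[
 F(r,f)=\E\,\Phi(r,f(\xi),\xi).
\]
This function is affine in $r$ and concave in $f$. Let $\Fb$ be the set of potential functions with $\|f(\xi)\|_\infty\le D$ almost surely.

\subsection{Bounds for the dual variables}

The \emph{truncation} $\tau(\mu)$ shifts $\mu$ so that its smallest entry is $-D$ and then clips it to $[-D,D]^n$:
\[
 \tau(\mu)_j=\min\{\mu_j-\min\mu-D,\ D\}.
\]

\begin{lemma}\label{lem:trunc}
For all $\mu\in\R^n$, $i\in[n]$ and $r,c\in\Delta^n$:
\begin{enumerate}
\item[(a)] $\min\mu\le g_i(\mu)\le\min\mu+D$;
\item[(b)] $J_i(\tau(\mu))=J_i(\mu)$, and $g(\tau(\mu))-g(\mu)$ is a multiple of $\one$;
\item[(c)] $\Phi(r,\tau(\mu),c)\ge\Phi(r,\mu,c)$, with equality if $\|\mu\|_\infty\le D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $0\le C_{ij}\le D$. Adding $t\one$ to $\mu$ adds $t\one$ to $g(\mu)$ and leaves $J_i$, $\Phi$ and $\tau$ unchanged. If $\|\mu\|_\infty\le D$, then $\tau(\mu)$ is just such a shift of $\mu$. In general we may assume $\min\mu=-D$, so that $\tau$ only lowers the entries above $D$ to $D$. Since $g_i\le0$ by (a), these entries attain none of the minima, before or after they are lowered. Thus $g$ and $J_i$ do not change, and $-\ip{\mu}{c}$ can only grow.
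\end{proof}

The dual bound and the representation of \cite[Section 2]{tgd} follow at once, without positivity.

\begin{corollary}\label{cor:repr}
The maximum in \eqref{eq:dual} is attained in $[-D,D]^n$, and $\E\,\W(r,\xi)=\sup_{f\in\Fb}F(r,f)$ for every $r\in\Delta^n$.
\end{corollary}

\begin{proof}
For the first claim, truncate any maximizer. For the second, \eqref{eq:dual} gives $F(r,f)\le\E\,\W(r,\xi)$. Conversely, let $f(c)$ be the first maximizer of $\Phi(r,\cdot,c)$ in a fixed finite $\delta$-net of $[-D,D]^n$. Then $f\in\Fb$, and $F(r,f)\ge\E\,\W(r,\xi)-2\delta$ because $\Phi$ is $2$-Lipschitz in $\mu$ for $\|\cdot\|_\infty$.
\end{proof}

\subsection{Kernel spaces and the duality gap}

Let $\Hilb$ be an RKHS on $\Delta^n$ with kernel $\K$ and $\kappa^2=\sup_c\K(c,c)\in(0,\infty)$. Elements of $\Hilb^n$ are potential functions, and the reproducing property reads
\begin{equation}\label{eq:rkhs}
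 \ip{v\,\K(\cdot,c)}{f}=\ip{v}{f(c)},\qquad \|v\,\K(\cdot,c)\|\le\kappa\|v\|_2
 \qquad(v\in\R^n,\ f\in\Hilb^n).
\end{equation}
As usual, all maps that we integrate are assumed measurable. This is automatic for a continuous kernel.

Fix $R>0$. As in \cite[Section 3.3]{tgd}, the dual domain and the duality gap are
\[
 \Y=\{f\in\Hilb^n\cap\Fb:\|f\|\le R\},\qquad
 \gap(\widetilde r,\widetilde f)=\sup_{f\in\Y}F(\widetilde r,f)-\min_{r\in\Delta^n}F(r,\widetilde f).
\]
The set $\Y$ is closed and convex and contains $0$. By Corollary~\ref{cor:repr}, for $\widetilde f\in\Fb$ the error of $\widetilde r$ in the barycenter objective is at most the gap plus $\E\,\W(\widetilde r,\xi)-\sup_{f\in\Y}F(\widetilde r,f)$. The latter term measures how rich $\Y$ is. Like \cite[Theorem 3]{tgd}, our main theorem concerns the gap.

\section{Algorithms}

\subsection{General Kernel Mirror Descent}

Algorithm~\ref{alg:kmd} is the method of \cite{tgd}, with the step-size formulas from the proof given there. It depends on a closed convex set $Q$ with $\Y\subseteq Q\subseteq\Hilb^n$. The choice $Q=\Y$ gives the projected method, and $Q=\Hilb^n$ gives the unprojected recursion. We pair its output $\widetilde r$ with the potential function
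\[
 \widetilde f=\frac1N\sum_{k=1}^N\tau\circ f_k\in\Fb,
\]
which never has to be computed. One sample and one kernel evaluation are each charged $O(n)$ operations.

\begin{algorithm}[ht]
\caption{Kernel Mirror Descent \cite{tgd}}\label{alg:kmd}
\KwData{horizon $N$, kernel $\K$, constants $R$ and $L$, set $Q$}
\KwResult{approximate barycenter $\widetilde r$}
$\eta:=2/(L\sqrt{5N})$, \ $a:=2\eta\log n$, \ $b:=2\eta R^2$\;
$r_1:=\one/n$, \ $f_1:=0$\;
\For{$k=1,\dots,N$}{
 Draw $c_k\sim P_\xi$ independently of the past and put $\mu_k:=f_k(c_k)$\;
 $G_k:=g(\mu_k)$, \ $p_k:=\sum_i r_{k,i}\,e_{J_i(\mu_k)}$, \ $H_k:=(p_k-c_k)\,\K(\cdot,c_k)$\;
 $r_{k+1,i}:=r_{k,i}\,e^{-aG_{k,i}}/\ip{e^{-aG_k}}{r_k}$ for $i\in[n]$\;
 $f_{k+1}:=\Pi_Q(f_k+bH_k)$\;
}
\Return $\widetilde r:=\frac1N\sum_{k=1}^Nr_k$\;
\end{algorithm}

\begin{theorem}\label{th:main}
Let $\K$, $P_\xi$ and $Q$ be arbitrary as above, let $L^2\ge2D^2\log n+4\kappa^2R^2$, and let $0<\sigma\le1/2$. With probability at least $1-\sigma$,
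\begin{equation}\label{eq:main}
 \gap(\widetilde r,\widetilde f)<\frac{2L+6D\sqrt{\log(4n/\sigma)}+4\kappa R\sqrt{\log(4/\sigma)}}{\sqrt N}.
\end{equation}
For $Q=\Hilb^n$ the algorithm uses $O(nN^2+n^2N)$ operations.

In particular, for the value $L^2=8D^2\log n+8n\kappa^2R^2$ used in \cite{tgd}, accuracy $\varepsilon$ is reached after
\[
 N=O\left(\frac{n\kappa^2R^2+D^2\log n}{\varepsilon^2}\,\log\frac1\sigma\right)
\]
iterations. For $Q=\Hilb^n$ and $\varepsilon\le\sqrt2\,\kappa R$, the total complexity is then
\[
 O\left(\frac{n^3\kappa^4R^4+nD^4\log^2n}{\varepsilon^4}\,\log^2\frac1\sigma\right).
\]
\end{theorem}

\begin{remark}[The dual point]
For $Q=\Y$, the equality case of Lemma~\ref{lem:trunc}(c) applies: $\widetilde f(\xi)$ is almost surely a shift of the value of the plain average $\frac1N\sum_kf_k\in\Y$. So \eqref{eq:main} holds for that average, which is the statement derived in \cite{tgd} from \cite{njls}. For general $Q$, suppose as in \cite{tgd} that $\Y$ contains an optimal potential function $f^*$, that is, a maximizer of $\min_rF(r,\cdot)$ over $\Fb$. Then $\gap(\widetilde r,f^*)\le\gap(\widetilde r,\widetilde f)$, so the dual point can again be taken in $\Y$.
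\end{remark}

\begin{remark}[Variants]\label{rem:variants}
By Lemma~\ref{lem:trunc}(b), using $\tau(f_k(c_k))$ as $\mu_k$ leaves all iterates unchanged, so the theorem also covers clipping after a shift. Averaging $r_2,\dots,r_{N+1}$, as in the pseudocode of \cite{tgd}, changes the gap by at most $D/N$ by Lemma~\ref{lem:trunc}(a). With the smallest admissible $L$, the factor $n$ disappears:
\[
 N=O\left(\frac{\kappa^2R^2\log(1/\sigma)+D^2\log(n/\sigma)}{\varepsilon^2}\right).
\]
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Whatever the size of $f_k$, the entries of $G_k$ lie in an interval of length $D$ by Lemma~\ref{lem:trunc}(a). Also $\|H_k\|^2\le2\kappa^2$ by \eqref{eq:rkhs}, since $p_k,c_k\in\Delta^n$.

\emph{Step 1: truncation.} Put $A_k=\sum_ir_{k,i}\,C_{i,J_i(\mu_k)}\in[0,D]$. Bounding the $i$-th minimum in $\Phi$ by its term with index $J_i(\mu_k)$, and using \eqref{eq:rkhs}, we get for all $f\in\Hilb^n$
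\begin{equation}\label{eq:lin}
 \Phi(r_k,f(c_k),c_k)\le A_k+\ip{H_k}{f},\qquad\text{with equality for }f=f_k.
\end{equation}
Define
\[
 Z_{k,i}=A_k-\Phi(e_i,\tau(\mu_k),c_k).
\]
Then $Z_{k,i}\in[-D,3D]$, because $\tau(\mu_k)\in[-D,D]^n$ and $g(\tau(\mu_k))\in[-D,0]^n$. Integrating \eqref{eq:lin} over $c_k$ gives $F(r_k,f)-F(e_i,\tau\circ f_k)\le\E_kZ_{k,i}+\ip{\E_kH_k}{f}$. Since $F$ is affine in $r$ and concave in $f$, it follows that
\begin{equation}\label{eq:gap}
 N\gap(\widetilde r,\widetilde f)\le\max_{i\in[n]}\,\sup_{f\in\Y}\,\sum_{k=1}^N\bigl(\E_kZ_{k,i}+\ip{\E_kH_k}{f}\bigr).
\end{equation}
On the other hand, $Z_{k,i}\le A_k-\Phi(e_i,\mu_k,c_k)$ by Lemma~\ref{lem:trunc}(c), and $A_k=\Phi(r_k,\mu_k,c_k)-\ip{H_k}{f_k}$ by \eqref{eq:lin}. Therefore
\begin{equation}\label{eq:regret}
 Z_{k,i}+\ip{H_k}{f}\le\ip{G_k}{r_k-e_i}+\ip{H_k}{f-f_k}.
\end{equation}

\emph{Step 2: two telescoping sums.} Let $\ell=G_k-(\min G_k)\one\in[0,D]^n$. The inequalities $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\log y\le y-1$ give
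\[
 \log\frac{r_{k+1,i}}{r_{k,i}}=-a\ell_i-\log\ip{e^{-a\ell}}{r_k}\ge a\ip{G_k}{r_k-e_i}-\frac{a^2D^2}{2}.
\]
For $f\in\Y\subseteq Q$, the projection does not increase the distance to $f$, so
\[
 \|f_k-f\|^2-\|f_{k+1}-f\|^2\ge2b\ip{H_k}{f-f_k}-2b^2\kappa^2.
\]
Summed over $k$, the two left sides are at most $\log n$ and $R^2$, respectively. By \eqref{eq:regret}, for all $i\in[n]$ and $f\in\Y$,
\begin{equation}\label{eq:path}
 \sum_{k=1}^N\bigl(Z_{k,i}+\ip{H_k}{f}\bigr)
 \le\frac{\log n}{a}+\frac{aD^2N}{2}+\frac{R^2}{2b}+b\kappa^2N
 \le\frac{3}{4\eta}+\frac{\eta L^2N}{2}\le2L\sqrt N.
\end{equation}

\emph{Step 3: concentration.} Comparing \eqref{eq:gap} with \eqref{eq:path}, we obtain
\[
 N\gap(\widetilde r,\widetilde f)\le2L\sqrt N+\max_{i\in[n]}\sum_{k=1}^N(\E_kZ_{k,i}-Z_{k,i})+R\,\Bigl\|\sum_{k=1}^N(\E_kH_k-H_k)\Bigr\|.
\]
Apply Lemma~\ref{lem:azuma} to each of the $n$ scalar sums with $B=4D$ and level $\sigma/(2n)$, and to the vector sum with $B=2\sqrt2\,\kappa$ and level $\sigma/2$. The union bound gives \eqref{eq:main}.

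\emph{Complexity.} For $Q=\Hilb^n$ we have $\mu_k=b\sum_{j<k}(p_j-c_j)\K(c_k,c_j)$, which costs $O(nk)$ operations. The rest of the iteration costs $O(n^2)$. Finally, take the value of $L$ from \cite{tgd} and the least $N$ for which the right side of \eqref{eq:main} is at most $\varepsilon$. If $\varepsilon\le\sqrt2\,\kappa R$, then $N\ge4L^2/\varepsilon^2\ge n$, so the total is $O(nN^2)$.
\end{proof}

\begin{remark}
The condition $\varepsilon\le\sqrt2\,\kappa R$ serves only to absorb the cost $n^2N$ of computing the minima, which is not counted in \cite{tgd}. For larger $\varepsilon$ the problem is trivial. Indeed, the argument for \eqref{eq:lin}, applied at the zero potential, gives $F(r,f)\le F(r,0)+\sqrt2\,\kappa R$ for $f\in\Y$. Hence $\gap(e_i,0)<\varepsilon$ whenever row $i$ contains the smallest entry of $C$.
\end{remark}

\subsection{Finite support case}

Suppose now that $\xi$ takes $m$ values, and use the kernel $\K(c,c')=I\{c=c'\}$ on these values. Then $\Hilb^n$ is the space of $m\times n$ matrices with the Frobenius norm, and $\kappa=1$. Put
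\[
 R^2=2mnD^2,\qquad Q=\Y=[-D,D]^{m\times n},\qquad L^2=8n^2D^2\log n+16mnD^2.
\]
At step $k$ of Algorithm~\ref{alg:kmd}, draw in addition an index $s$ uniformly from $[n]$ and an index $q$ from the distribution $r_k$, both independently of $c_k$. Replace $G_k$ and $H_k$ by their unbiased estimates
\[
 \widehat G_k=n\,g_s(\mu_k)\,e_s,\qquad \widehat H_k=(e_{J_q(\mu_k)}-c_k)\,\K(\cdot,c_k).
\]
This is \cite[Algorithm 1]{tgd} with the step-sizes from its analysis, and the next statement contains \cite[Theorem 2]{tgd}.

\begin{theorem}
Let $0<\sigma\le1/2$. With probability at least $1-\sigma$, the averaged iterates of this method have duality gap less than $\varepsilon$ after
\[
 N=O\left(\frac{n\max(n\log n,m)\,D^2}{\varepsilon^2}\,\log\frac1\sigma\right)
\]
iterations. On the same event, $\E\,\W(\widetilde r,\xi)<\min_r\E\,\W(r,\xi)+\varepsilon$. The total complexity is $O(nN)$.
\end{theorem}

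\begin{proof}
Here $\|\mu_k\|_\infty\le D$, so \eqref{eq:regret} is an equality. Consequently
\[
 \widehat Z_{k,i}=\ip{\widehat G_k}{r_k-e_i}-\ip{\widehat H_k}{f_k}
\]
satisfies $\E_k\widehat Z_{k,i}=\E_kZ_{k,i}$, and both \eqref{eq:gap} and \eqref{eq:regret} hold for $\widehat Z$, $\widehat G$, $\widehat H$. The entries of $\widehat G_k$ lie in an interval of length $D'=2nD$. Moreover, $|\widehat Z_{k,i}|\le D'+2D\le2D'$ and $\|\widehat H_k\|^2\le2$. Since $L^2\ge2(D')^2\log n+4R^2$, Steps 2 and 3 give \eqref{eq:main} with $D'$ in place of $D$. This is the stated bound on $N$. The bound on the objective follows from Corollary~\ref{cor:repr}, because $\Y=\Fb$ on the support of $\xi$. Each iteration computes two minima, updates $r_k$, and changes and clips one row of the matrix, which takes $O(n)$ operations.
\end{proof}

\subsection{Clipping without the shift}\label{sec:clip}

The pseudocode \cite[Algorithm 2]{tgd} takes $Q=\Hilb^n$ and obtains $\mu_k$ by clipping the entries of $f_k(c_k)$ to $[-1,1]$, with no shift. Raising the small entries of a potential can decrease $\Phi$, so Lemma~\ref{lem:trunc}(c) has no analogue for this operation. We show that the bound \eqref{eq:old}, which is uniform in $P_\xi$, fails for this variant even when $D=1$.

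\begin{prop}
There are a cost matrix and a kernel with $n=3$ and $D=\kappa=1$, and for each $N>3$ a distribution with $\xi>0$, such that the following holds for $R=10^3$. With probability tending to one as $N\to\infty$, the output of the clipped method satisfies $\gap(\widetilde r,f)>0.1$ for all $f\in\Fb$.
\end{prop}

\begin{proof}
We use only that $a$ and $b$ are fixed multiples of $N^{-1/2}$ with $a\le10^{-5}b$. This holds for the step-sizes of both the pseudocode and the proof in \cite{tgd}. Let $\delta=0.01$ and
\[
 C=\begin{pmatrix}0.3&0.2&0.3\\1&0&1\\1&0.9&0\end{pmatrix},\qquad \K(c,c')=\psi(c)\psi(c'),
\]
where $\psi\colon\Delta^3\to[0,1]$ is continuous, equals $1$ near $e_1$ and equals $\delta$ near $e_2$. Let $\xi=(1-3/N)e_t+\one/N$, where the \emph{type} $t$ is $1$ with probability $0.05$ and $2$ otherwise. By Lemma~\ref{lem:azuma} and a union bound, with probability $1-o(1)$ the share of type $1$ lies in $[0.04,0.06]$ in every run of at least $N^{1/4}$ consecutive steps. We work on this event, with $N$ large.

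Write $f_k=(x,y,z)\,\psi$. Each step adds $b\psi(c_k)(p_k-c_k)$ to $(x,y,z)$, so $x+y+z=0$. Replacing $c_k$ by $e_t$ in this expression changes any sum of increments by $O(b)=o(1)$. We suppress these errors, since all comparisons below leave room for them. Thus $z$ is non-negative and non-decreasing.

First, $|y|\le2$ throughout. A step of type $2$ changes $y$ by an amount in $[-\delta b,0]$. At a step of type $1$ with $y>1$ we have $x<-1$, so no $J_i$ equals $2$ and $y$ does not grow. At a step of type $1$ with $y\le-1$, the clipped vector has $\mu_2=-1\le\mu_1$ and $\mu_3\ge0$. Then every $J_i$ equals $2$ and $y$ grows by $b$. A descent from $-1$ to $-2$ would therefore need a run of at least $1/(2b)$ steps in which the share of type $1$ is below $\delta$, and this is excluded.

Second, $\delta z\ge0.45$ after $\lfloor1/a\rfloor$ steps. During these steps $r_{k,3}\ge1/(3e)$ by Lemma~\ref{lem:trunc}(a). As long as $\delta z\le0.45$, a step of type $2$ has $\mu_1\ge-0.47$, $\mu_2\ge-0.02$ and $\mu_3\le0.45$. Hence $J_3=3$, and $\delta z$ grows by at least $\delta^2b/(3e)>a$. More than half of the steps have type $2$, which proves the claim.

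From then on, a step of type $2$ has $\mu_1\le-0.43$ and $\mu_2,\mu_3\ge-0.02$. So $g_1\le\mu_1+0.3$ and $g_2,g_3\ge\mu_1+0.41$. For $i=2,3$, the difference $g_i-g_1$ is thus at least $0.1$ at steps of type $2$, and it is always at least $-1$. Its average over any later run of at least $N^{1/4}$ steps exceeds $0.03$. It follows that $r_{k,i}/r_{k,1}\to0$ uniformly in $k\ge N^{2/3}$, so $\widetilde r\to e_1$. Finally, for every $f\in\Fb$,
\[
 \gap(\widetilde r,f)\ge F(\widetilde r,0)-\E\,\W(e_2,\xi)=0.2-0.05-o(1).\qedhere
\]
\end{proof}

The same argument applies to $\xi=e_t$, and in that case $\Y$ contains the optimal potential function $(-1,0,1)\,\psi$. By Remark~\ref{rem:variants}, the pseudocode can be repaired by using the step-sizes of Algorithm~\ref{alg:kmd} and either deleting the clipping or shifting before it.

\section{Conclusion}

Both complexity bounds of \cite{tgd} follow from the truncation lemma, two telescoping sums and Azuma's inequality. Since the truncation takes place only in the analysis, the algorithm needs no projection, and the number of iterations and the running time are established for one and the same method. The measures need not be positive, and a larger step-size removes the explicit factor $n$ from the number of iterations.

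The approximation question remains open here. A bound on the radius $R$ for which $\Y$ nearly attains the supremum in Corollary~\ref{cor:repr} would turn Theorem~\ref{th:main} into an explicit rate for the barycenter objective itself.

\end{document}
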